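# Listing Markov Equivalent Maximal Ancestral Graphs with Linear Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to list the maximal ancestral graphs (MAGs) in a Markov equivalence class, given the essential (or partial) ancestral graph of the class. Markov equivalent DAGs can be listed with linear delay, whereas the best known guarantee for MAGs is polynomial delay. We close this gap. First, we arrange any class of MAGs without selection bias into an explicit spanning tree whose edges are single mark changes. Second, we use this tree to list the class with O(n + m) delay in O(n + m) space, for graphs with n nodes and m edges. This is the cost of writing down one MAG. Third, we show that after O(n + m^{3/2}) preprocessing, the same bounds hold with consecutive MAGs differing in at most three edge marks, and that three cannot be improved. Finally, we obtain linear delay after polynomial preprocessing under selection bias and under certain forms of background knowledge. Applied to DAGs, our construction also answers a question of Wienöbst et al. (2023).

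## 1 Introduction

We consider the task of listing a Markov equivalence class of maximal ancestral graphs (MAGs). A MAG describes the ancestral relations and conditional independences among the observed variables of a causal system that may contain latent confounders (Richardson and Spirtes, 2002). Conditional independences determine the MAG only up to Markov equivalence. For instance, the five MAGs

1 → 2 → 3,  1 ↔ 2 → 3,  1 ← 2 → 3,  1 ← 2 ↔ 3,  1 ← 2 ← 3  (1)

are equivalent, and a causal discovery algorithm such as FCI summarizes them by the essential ancestral graph 1 ∘–∘ 2 ∘–∘ 3 (Zhang, 2008).

Some analyses need the individual MAGs. For example, one can bound a causal effect by evaluating it in each member of the class (Malinsky and Spirtes, 2016). The circles cannot be filled in independently: only five of the nine ways to orient the two edges above appear in (1). A class can also be exponentially large. A listing algorithm is therefore judged by its *delay*, the time between consecutive outputs, and by its memory.

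Without latent variables, the problem is well understood. Wienöbst et al. (2023) list Markov equivalent directed acyclic graphs (DAGs) with delay O(n + m). They also show that a class can be ordered so that consecutive DAGs differ on at most three edges. Their algorithm for such an order has delay O(m²) and keeps track of all visited graphs, and they leave improving this delay as an open problem.

With latent variables, there are two approaches. Zhang and Spirtes (2005) and Tian (2005) show that equivalent MAGs are connected by single mark changes. A class can hence be explored by a graph search, which also yields an order with at most three changes per step (Wienöbst et al., 2023). This search stores the visited MAGs and may need exponential space. Wang et al. (2024, 2025) instead branch on circle marks and close the graph under orientation rules after each choice. The later of these algorithms has polynomial delay. To our knowledge, no linear bound is known for either approach.

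We return to single mark changes and organize them as a reverse search (Avis and Fukuda, 1996). Two obstacles arise. Each MAG must be reached in exactly one way, with no record of earlier outputs. Moreover, whether a mark may be changed depends on paths of unbounded length, and we must decide this for all candidate marks together in linear time.

The paper is organized as follows. Section 2 fixes notation. Section 3 gives tests for single mark changes, using local criteria of Venkateswaran and Perković (2024). Section 4 constructs the spanning tree (Theorem 6). Section 5 presents the listing algorithm and our main results (Theorems 10 and 12). Section 6 treats background knowledge, selection bias and DAGs, and Section 7 concludes. Full proofs are in the Supplement.

## 2 Preliminaries

The existing results that we use are stated in Supplement A.

**Nodes and edges.** Graphs are simple, with n nodes and m edges. Each end of an edge carries a *mark*: an arrowhead, a tail or a circle. The symbol • stands for any mark. A *mixed graph* has only the edges → and ↔. If A → B, then A is a *parent* of B and B is a *child* of A. If A ↔ B, the two nodes are *spouses*. We write Pa(B, M) for the parents of B in M, and Adj(B) for the nodes adjacent to B. Undirected edges, which represent selection bias, occur only in Section 6.2.

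**Collider paths and discriminating paths.** An inner node V of a path is a *collider* if both of its edges on the path have an arrowhead at V. The collider is *unshielded* if its two neighbors on the path are nonadjacent. A *collider path* has at least three nodes, and all of its inner nodes are colliders. It is *minimal* if its endpoints are nonadjacent and no proper subsequence with the same endpoints is a collider path. A path ⟨U, Q₁, …, Q_k, B⟩ with k ≥ 2 *discriminates* Q_k if U ∉ Adj(B) and each of Q₁, …, Q_{k−1} is a collider on the path and a parent of B.

**Ancestral and maximal graphs.** A mixed graph is *ancestral* if it has no cycle V₁ → ⋯ → V_k •→ V₁. An *inducing path* is a collider path with nonadjacent endpoints on which every inner node is an ancestor of an endpoint. A *MAG* is an ancestral graph without inducing paths.

**Markov equivalence classes.** MAGs are *Markov equivalent* if they have the same m-separations. The *essential ancestral graph* G of a class, also called its partial ancestral graph, shows each mark shared by all members and has circles elsewhere. We write [G] for the class. A *completion* of G is a mixed graph with the skeleton of G and all its non-circle marks.

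**Canonical members.** A completion is *canonical* if it turns every ∘→ into → and orients the ∘–∘ edges as a DAG without unshielded colliders. Canonical completions exist and belong to [G] (Theorem A.3). One can be found in O(n + m) time by maximum cardinality search (Tarjan and Yannakakis, 1984). Its bidirected edges are exactly those of G.

**Delay and space.** The input is a valid essential ancestral graph, given by adjacency lists, and we count machine words and word operations. An algorithm *lists* [G] if it outputs every member exactly once. Its *delay* bounds the time before the first output, between outputs, and after the last output. Any preprocessing that is excluded from the delay is stated separately.

## 3 Changing a Single Edge Mark

We first note that maximality never has to be checked directly. The following criterion combines results of Zhao et al. (2005) and Venkateswaran and Perković (2024).

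**Lemma 1.** *Let N be an ancestral completion of G and let M ∈ [G]. If every minimal collider path of N is a collider path of M, then N ∈ [G].*

We use it to restate the conditions of Zhang and Spirtes (2005) and Tian (2005) for a mark change in a form that is cheap to maintain.

**Definition 2 (Exposed node, parent block).** Let D be a node of a mixed graph N. A node Q ∈ Pa(D, N) is *exposed for D* if N contains U •→ Q for some U ∉ Adj(D) ∪ {D}. The *parent blocks* of D are the connected components of the graph on Pa(D, N) formed by the bidirected edges of N.

**Lemma 3 (Adding an arrowhead).** *Let N ∈ [G] contain A → D, where the mark at A is a circle in G. Replacing this edge by A ↔ D gives a member of [G] if and only if*

*(i) there is no node C with A → C → D in N, and*

*(ii) the parent block of D that contains A has no node exposed for D.*

**Lemma 4 (Removing an arrowhead).** *Let N ∈ [G] contain X ↔ Y, where the mark at X is a circle in G. Replacing this edge by X → Y gives a member of [G] if and only if there is no node C with Y → C •→ X or Y •→ C → X in N.*

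**Example 1.** Let G have nodes 1, 2, 3, 4, with an edge ∘–∘ between every pair except {3, 4}. The graph with edges 1 ↔ 2, 1 ↔ 3, 2 → 3, 1 → 4 and 2 → 4 is in [G]. Replacing 2 → 4 by 2 ↔ 4 keeps it ancestral and creates no unshielded collider. However, 1 is exposed for 4 and shares a parent block with 2. Indeed, the change would create the minimal collider path 3 ↔ 1 ↔ 2 ↔ 4.

## 4 A Spanning Tree of the Markov Equivalence Class

Fix a canonical member H, and identify the nodes with 1, …, n in a topological order of H. The *stage of an edge* is its larger endpoint. The *stage of a member* M is the largest stage of an edge on which M and H differ, and H has stage 0.

Let M have stage d > 0. Define

Rev(M) = {A < d : d → A in M},

Bi(M) = {A < d : A ↔ d in M and A → d in H}.

At least one of these sets is nonempty. Let σ_M be a topological order of the subgraph of M induced by {1, …, d − 1}. We compute it by a fixed linear-time procedure, so that it depends only on that subgraph.

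**Definition 5 (Predecessor).** Let M ∈ [G] have stage d > 0. Its *predecessor* ρ(M) is obtained as follows.

(a) If Rev(M) ≠ ∅, let A be its first node in σ_M, and replace d → A by d ↔ A.

(b) Otherwise, let A be the first node of Bi(M) in σ_M, and replace A ↔ d by A → d.

Selecting an edge through a topological order goes back to Chickering (1995) for DAGs. Here it matters that the target H is canonical.

**Theorem 6.** *If M ∈ [G] and M ≠ H, then ρ(M) ∈ [G]. Hence, the pairs {M, ρ(M)} form a spanning tree 𝒯 of [G] rooted at H. The depth of M is the number of marks on which M and H differ.*

**Proof Sketch of Theorem 6.** All edges of stage greater than d agree with H. In case (b), this fact and the choice of A exclude the two triangles of Lemma 4. In case (a), suppose a node U exposes the parent block of A that contains d. We show that H then contains the unshielded collider U •→ d ← A, which M lacks. ∎

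The *successors* of N are the members N′ with ρ(N′) = N.

**Lemma 7.** *Let N ∈ [G] have stage d. Its successors are exactly the members of [G] obtained by one of the following changes, where (S2) and (S3) require d > 0.*

*(S1) Replace A → D by A ↔ D, for some D > d.*

*(S2) If Rev(N) = ∅, replace A → d by A ↔ d, for some A < d that precedes all of Bi(N) in σ_N.*

*(S3) Replace A ↔ d by d → A, for some A ∈ Bi(N) that precedes all of Rev(N) in σ_N.*

**Example 2.** For the class (1) with H equal to 1 → 2 → 3, the tree is the path displayed in (1). Its members have stages 0, 2, 2, 3, 3, and its edges have types (S1), (S3), (S1), (S3).

## 5 Listing the Markov Equivalence Class

All changes of types (S2) and (S3) involve the single node d, so they can be tested directly in linear time. Testing (S1) in the same way would take linear time for each D > d. To avoid this, we use that Pa(D, N) = Pa(D, H) for all D > d, and we keep a record for each of these fixed parent sets.

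Call D *active* if some edge of stage D has a circle in G. The *level* of a bidirected edge of a member is 0 if the edge is bidirected in G, and is its stage otherwise.

**Definition 8 (Record).** The *record* of an active node D at N ∈ [G] consists of

(i) for each A ∈ Pa(D, H), the number t_D(A) of nodes C ∈ Pa(D, H) with A → C in N;

(ii) for each A ∈ Pa(D, H), the number e_D(A) of nodes U ∉ Adj(D) ∪ {D} with U •→ A in N;

(iii) a forest F_D of bidirected edges of N on Pa(D, H) such that, for every s, its edges of level at most s form a spanning forest of all such edges of level at most s.

Together, the records take O(n + m) space. A step in 𝒯 may delete a bidirected edge and so split a parent block. However, only edges of the highest level are ever inserted or deleted, and these edges share an endpoint. Condition (iii) then lets us repair each forest without examining the other edges among the parents.

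**Lemma 9.** *Given N ∈ [G] and its records, each of the following takes O(n + m) time and space:*

*(i) finding the mark changed by ρ if N ≠ H, and all marks whose change gives a successor of N;*

*(ii) moving to the predecessor or to a given successor, and updating all records.*

Algorithm 1 traverses 𝒯 depth first. It outputs members of even depth on entry and members of odd depth on exit. This alternation is a standard device (Sekanina, 1960; Uno, 2003), which also underlies the three-change order of Wienöbst et al. (2023).

**Algorithm 1** `listMAGs`

```
Input: essential ancestral graph G, with marks numbered 1, ..., 2m.
 1: Compute a canonical member H, a topological order of H, and the records at H.
 2: Set N = H and x = 0. Output H.
 3: loop
 4:    if changing some mark y > x gives a successor of N then
 5:       Move N to the successor with the least such y. Set x = 0.
 6:       if N has even depth then output N.
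 7:    else if N = H then stop.
 8:    else
 9:       if N has odd depth then output N.
10:       Let x be the mark on which N and ρ(N) differ. Move N to ρ(N).
```

Let δ be the degeneracy of the skeleton, that is, the largest minimum degree of a subgraph. It is at most the maximum degree and at most √(2m).

**Theorem 10.** *After O(n + mδ) preprocessing, Algorithm 1 lists [G] with delay O(n + m) in O(n + m) space. Consecutive outputs differ in at most three edge marks.*

**Proposition 11.** *There is a class that cannot be ordered so that consecutive members differ in at most two edge marks.*

### 5.1 Removing the Preprocessing

If small changes between outputs are not required, the preprocessing can be absorbed into the delay.

**Theorem 12.** *Given an essential ancestral graph G, the class [G] can be listed with delay O(n + m) in O(n + m) space, with no preprocessing.*

**Proof Sketch of Theorem 12.** One record can be built in linear time, and every active node is the stage of some member. The first j records therefore suffice to find j members. We collect one member per active node in this way and output half of them while the records are being built. The other half fill the gaps that arise when Algorithm 1 meets the collected members again. ∎

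Holding outputs back to even out a delay is a known technique (Uno, 2003; Capelli and Strozecki, 2019). Here the members held back lie in a small subtree of 𝒯, so they fit in linear space.

## 6 Extensions

### 6.1 Background Knowledge

Let K be a set of prescribed edge marks. Wang and Zhou (2026) show that it is NP-hard to decide whether two given ∘→ edges can both be bidirected in a member. Unless P = NP, polynomial delay with polynomial preprocessing is therefore impossible for general K. Our bounds do carry over in two settings.

**Corollary 13.** *Suppose that some canonical member satisfies K. After polynomial preprocessing, the members satisfying K can be listed with delay O(n + m) and at most three mark changes between outputs. The assumption holds whenever K contains only tails and some member satisfies K.*

**Corollary 14.** *Let G′ be obtained from G by orienting some circles, so that every edge with a tail is directed. Let [G′] consist of the members of [G] that have all non-circle marks of G′. Suppose that*

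*(i) each circle of G′ is a tail in one member of [G′] and an arrowhead in another;*

*(ii) X •→ Y ∘–• Z in G′ implies X •→ Z in G′;*

*(iii) the ∘–∘ edges of G′ form a chordal graph, and the canonical completions of G′ are in [G′].*

*Then Theorems 10 and 12 hold for G′ and [G′].*

These conditions describe the graphs *compatible with local transformations* of Wang et al. (2024), in the absence of selection bias. Such graphs arise when all marks at certain nodes are known.

### 6.2 Selection Bias

Under selection bias, MAGs may also have undirected edges, whose endpoints must carry no arrowheads (Richardson and Spirtes, 2002). The essential ancestral graph is then defined with respect to this larger family.

**Theorem 15.** *Given the essential ancestral graph of a class of MAGs in which undirected edges are allowed, the class can be listed with delay O(n + m) after polynomial preprocessing.*

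### 6.3 Directed Acyclic Graphs

For DAGs, cases (a) and (b) of Definition 5 merge into one edge reversal, and no records are needed. This settles the question of Wienöbst et al. (2023) mentioned in the introduction.

**Theorem 16.** *Given the essential graph of a Markov equivalence class of DAGs, the class can be listed with delay O(n + m) in O(n + m) space, with no preprocessing, so that consecutive DAGs differ on at most three edges.*

## 7 Discussion

We showed that latent confounding does not increase the asymptotic cost per graph of listing a Markov equivalence class. When each MAG is written out in full, the delay in Theorem 12 is optimal up to a constant factor. The algorithm applies no orientation rules and tests no inducing paths. Our results are worst-case bounds, and we have not evaluated an implementation.

Several questions remain. If only the changed marks are output, a sublinear delay may be possible. We do not know whether the preprocessing in Theorems 10 and 15 can always be made linear. It would also be useful to determine which forms of background knowledge, beyond those in Section 6.1, allow polynomial delay.

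---

# Supplement

## A Existing Results and Auxiliary Lemmas

**Theorem A.1 (Zhao et al., 2005, Theorem 2.1).** *Two MAGs on the same nodes, possibly with undirected edges, are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths.*

In particular, the arrowheads at the inner nodes of a minimal collider path of a member are in G. This includes all unshielded colliders.

**Lemma A.2 (Zhang, 2008, Lemma A.1).** *If X •→ Y ∘–• Z is in G, then X •→ Z is in G.*

**Theorem A.3 (Zhang, 2008, Lemma 4.1 and Theorem 2).** *The ∘–∘ edges of G form a chordal graph, and every canonical completion of G is in [G].*

The next three results are due to Venkateswaran and Perković (2024). We state the special cases for mixed graphs and follow the numbering of their revised manuscript.

**Lemma A.4 (their Lemmas 24 and 27).** *Let N be a completion of G.*

*(i) If N is not ancestral, then it contains a cycle V₁ → V₂ → V₃ •→ V₁.*

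*(ii) If N is ancestral and has the same minimal collider paths as the members of [G], then N is a MAG.*

**Lemma A.5 (their Lemma 4).** *Let p be a minimal collider path in an ancestral mixed graph. Each inner node of p is an unshielded collider on p, or is discriminated by a subpath of p read in one of the two directions.*

**Theorem A.6 (their Theorem 2).** *Suppose that ⟨U, Q₁, …, Q_k, B⟩ discriminates Q_k in a MAG and that Q_k is a collider on this path. Then Q_{k−1} •→ Q_k ←• B is in every Markov equivalent MAG.*

We add two simple observations.

**Lemma A.7.** *Let two graphs have the same skeleton. If every minimal collider path of either graph is a collider path of the other, then they have the same minimal collider paths.*

**Proof of Lemma A.7.** Let p be a minimal collider path of the first graph. It is a collider path of the second, so a subsequence q with the same endpoints is a minimal collider path of the second. Then q is a collider path of the first graph, and so q = p. The converse is symmetric. ∎

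**Lemma A.8.** *Suppose that X •→ Y is in G, that Y → Z is in some member of [G], and that X ∈ Adj(Z). Then X •→ Z is in G.*

**Proof of Lemma A.8.** If the mark at Y on the edge between Y and Z is a circle in G, apply Lemma A.2. Otherwise, every member contains X •→ Y → Z and, being ancestral, does not contain Z → X. The arrowhead at Z is then shared by all members. ∎

## B Supplement to Section 3

**Proof of Lemma 1.** By Theorem A.1, every minimal collider path of M is a collider path of G, and hence of N. By Lemma A.7, M and N have the same minimal collider paths. Then N is a MAG by Lemma A.4(ii), and it is equivalent to M by Theorem A.1. ∎

**Proof of Lemma 3.** Let N′ be the modified graph. It is a completion of G.

If (i) fails, then N′ is not ancestral. If (ii) fails, then N′ contains a collider path

U •→ Q₁ ↔ ⋯ ↔ Q_k = A ↔ D,  k ≥ 1,

with U ∉ Adj(D) and Q_i → D for all i < k. Some subsequence from U to D is a minimal collider path of N′. It must end with A, D, because the edges from the other Q_i to D have tails at Q_i. It is therefore not a collider path of N, and N′ ∉ [G] by Theorem A.1.

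Now suppose that (i) and (ii) hold. A cycle as in Lemma A.4(i) would have to use the new arrowhead, so it would be A → C → D ↔ A. Hence, N′ is ancestral by (i).

Suppose that a minimal collider path p of N′ is not a collider path of N. Then p has a subpath X •→ A ↔ D. If X ∉ Adj(D), then A is exposed for D, contrary to (ii). Otherwise, by Lemma A.5, A is discriminated by a subpath of p that ends in D or in X.

- If it ends in D, it has the form displayed above. Then Q₁ is exposed for D and lies in the parent block of A, contrary to (ii).
- If it ends in X, then D is a parent of X. So N contains A → D → X •→ A, which is impossible.

Thus no such p exists, and N′ ∈ [G] by Lemma 1. ∎

**Proof of Lemma 4.** The modified graph N′ is a completion of G, and each of its collider paths is a collider path of N. By Lemma 1, N′ ∈ [G] if and only if N′ is ancestral. By Lemma A.4(i), this fails exactly when N′ contains a cycle V₁ → V₂ → V₃ •→ V₁. Such a cycle is not in N, so X → Y is its first or second edge. These two possibilities give the two configurations in the statement. ∎

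## C Supplement to Section 4

**Proof of Theorem 6.** Let M have stage d > 0. We use the following fact repeatedly.

(∗) Every edge with an endpoint greater than d is the same in M and H. In particular, no node C > d has a child smaller than C in M.

In both cases of Definition 5, the changed mark differs between M and H, so it is a circle in G.

*Case (b).* Here Rev(M) = ∅, and A is the first node of Bi(M). We apply Lemma 4 with X = A and Y = d.

Suppose that d → C •→ A is in M. Since Rev(M) = ∅, we have C > d. By (∗), H contains A → d → C •→ A, which is impossible.

Suppose that d •→ C → A is in M. By (∗), C < d, and so C ↔ d because Rev(M) = ∅. As C precedes A in σ_M, we have C ∉ Bi(M). Hence, C ↔ d is in H, and therefore in G. Lemma A.8 now places d •→ A in G. This contradicts A → d being in H.

*Case (a).* Here A is the first node of Rev(M). We apply Lemma 3 to the edge d → A.

If d → C → A is in M, then C < d by (∗). So C is in Rev(M) and precedes A in σ_M, contrary to the choice of A. This verifies condition (i).

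Suppose that condition (ii) fails. Then M contains a path

U •→ Q₁ ↔ ⋯ ↔ Q_k = d,  k ≥ 1,

where every Q_j is a parent of A and U ∉ Adj(A) ∪ {A}. We claim that U •→ d is in H.

Let k = 1. If U < d, the claim holds because 1, …, n is a topological order of H. If U > d, it holds by (∗).

Let k > 1. By (∗), Q_j < d for all j < k. Moreover,

d •→ Q_j is not in G for any j < k,  (2)

since otherwise Lemma A.8 would place d •→ A in G, whereas H contains A → d. By (2) and Theorem A.1, no minimal collider path of M ends with Q_j, d. Hence, any collider path of M that ends in d and has its inner nodes among Q₁, …, Q_{k−1} has adjacent endpoints. It follows that U and Q₁ are both adjacent to d. (For Q₁ this is immediate if k = 2.)

By (2), the edge between Q₁ and d is not bidirected in G, so Q₁ → d is in H. If d → U were in H, then U > d, and (∗) would give the cycle Q₁ → d → U •→ Q₁ in H. This proves the claim.

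Thus U •→ d ← A is an unshielded collider in H, and therefore in M. This contradicts d → A being in M, so condition (ii) holds.

In both cases ρ(M) ∈ [G]. The map ρ resets one mark to its value in H and changes no other mark. The statements about the tree and the depth follow. ∎

**Proof of Lemma 7.** Let ρ(N′) = N, and let N′ have stage D. Then D ≥ d. If D > d, the changed edge agrees with H in N. So case (b) of Definition 5 was applied, and the change has type (S1). If D = d, then N and N′ agree on {1, …, d − 1}, and σ_N = σ_{N′}. Case (b) then gives (S2), and case (a) gives (S3).

Conversely, after (S1) we have Rev(N′) = ∅ and Bi(N′) = {A}. After (S2), Rev(N′) = ∅ and A is first in Bi(N′). After (S3), A is first in Rev(N′). In each case ρ undoes the change. ∎

## D Supplement to Section 5

**Proof of Lemma 9.** (i) We compute the stage d, the order σ_N and the sets Rev(N) and Bi(N) in O(n + m) time. These determine ρ(N) and the order conditions of Lemma 7. It remains to decide which candidate changes give members. Only marks that are circles in G need to be considered.

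For (S2), flag the nodes of Adj(d) and Pa(d, N). One scan of the edges finds the parents that are exposed for d and the parents that have a child in Pa(d, N). One graph search finds the parent blocks. Lemma 3 then decides all candidates.

For (S3), store at each neighbor of d the marks of its edge to d. Lemma 4 decides a candidate A by one scan of Adj(A), for a total of O(n + m).

For (S1), let D > d be active. All edges at D agree with H, so Pa(D, N) = Pa(D, H), and the trees of F_D are the parent blocks of D. By Lemma 3, a candidate A gives a member if and only if t_D(A) = 0 and e_D vanishes on the tree containing A. One traversal of F_D decides all candidates at D in O(|Pa(D, H)|) time. These times sum to O(m).

(ii) Suppose that the move changes the mark at X on the edge between X and Y. The only counters affected are t_D(X), when Y ∈ Pa(D, H), and e_D(X), when Y ∉ Adj(D) ∪ {D}. Each changes by one, and a scan of every adjacency list finds them all.

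Let s be the stage of the changed edge. This is the stage of the deeper of the two members. So neither member has a bidirected edge of level greater than s, and they have the same bidirected edges of level less than s. Every edge of level s has s as an endpoint.

Flag the nodes that are joined to s by a bidirected edge of level s after the move. For each active D with s ∈ Pa(D, H), proceed as follows.

1. Delete the edges of level s from F_D, and label the components of the remaining forest.
2. For each component that contains a flagged node but not s, add the edge from one of its flagged nodes to s.

After step 1, F_D is a spanning forest of the edges of level less than s. Step 2 thus restores Definition 8(iii). Both steps take O(|Pa(D, H)|) time, and the other forests need no change. ∎

**Proof of Theorem 10.** *Preprocessing.* In linear time, order the nodes by repeatedly deleting a node of minimum degree. Each node then has at most δ later neighbors. For an active D, flag Adj(D) and scan the later neighbors of each flagged node. As in Chiba and Nishizeki (1985), this lists all edges inside Adj(D) in O(δ·|Adj(D)|) time. For a single D, the time is also O(n + m).

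The listed edges determine t_D and, by a graph search, F_D, since all bidirected edges of H have level 0. The value e_D(A) is the number of arrowheads at A in H, minus the number of those on edges from Adj(D). Reusing the working space for each D gives O(n + mδ) time and O(n + m) space in total.

*Listing.* By Theorem 6 and Lemma 7, Algorithm 1 is a depth-first traversal of 𝒯. It outputs each member once, on its first or last visit according to its depth. By Lemma 9, each step takes O(n + m) time. Apart from G and H, only N, its depth, its records and x are stored.

Every step from odd to even depth comes with an output: just after the step if it descends, and just before it if it ascends. Every second step has this form. Consecutive outputs are hence at most three steps apart, and each step changes one mark. The algorithm stops at most one step after its last output. ∎

**Proof of Proposition 11.** Let G be a star with center V, leaves L₁, …, L₅, and edges ∘–∘. Its members are the completions with at most one arrowhead at V. These are the graph H with all edges out of V, five graphs B_i with V ↔ L_i, and five graphs R_i with L_i → V. The only members within two marks of R_i are B_i and H. In any order, at least three of the R_i are neither first nor last. All three would have to be next to H, which is impossible. ∎

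**Proof of Theorem 12.** Let d₁ < ⋯ < d_k be the active nodes. If k = 0, output H. Suppose that k ≥ 1.

For each i, some member has stage exactly d_i. To see this, take a circle of G on an edge of stage d_i, and a member that differs from H at this mark. Repeated application of ρ eventually resets the mark, and the member to which this step is applied has stage d_i.

Since ρ never increases the stage, the members of stage at most d_j form a subtree 𝒯_j that contains H and has more than j nodes. Traversing 𝒯_j requires only the records of d₁, …, d_j.

*Collecting members.* Run rounds j = 1, 2, 4, …, with a final round j = k. In round j, build the first j records at H from scratch, and traverse 𝒯_j until j distinct members have been visited. This takes at most 2j steps, so the round costs O(j(n + m)). Let S consist of the first k distinct members visited over all rounds. After the final round, rebuild all records at H. There is a constant c such that the i-th member of S is found by time c·i·(n + m), and the whole procedure ends by time c·k·(n + m).

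The set S contains H and is closed under taking predecessors. We store it as a rooted tree in which each node holds only the mark that distinguishes it from its predecessor. This takes O(k) space, and any stored member can be reconstructed in O(n + m) time. During a traversal, we keep the current depth, together with the deepest stored member on the path from H to the current member. Updating this takes O(k) = O(n) time per step and tells us whether the current member is in S.

*Scheduling outputs.* Run the procedure above with a step counter. For i = 1, …, ⌈k/2⌉, output the i-th member of S after 2c·i·(n + m) steps, idling if necessary. By the last of these outputs, the procedure has ended.

Next, run Algorithm 1 from line 2, and suppress each output that belongs to S. At every second suppression, output one of the ⌊k/2⌋ remaining members of S. There are exactly k suppressions, so every member of [G] is output exactly once. Of any two consecutive outputs of Algorithm 1, at least one results in an actual output. The delay and the space are therefore O(n + m). ∎

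## E Supplement to Section 6

**Proof of Corollary 13.** Choose a canonical H that satisfies K. To find one, note that each mark of K on a ∘–∘ edge fixes the direction of that edge in a canonical member. The algorithm of Dor and Tarsi (1992) extends these directions to an acyclic orientation without unshielded colliders in polynomial time.

The map ρ only resets marks to their values in H. So the members satisfying K form a subtree of 𝒯 that contains H. Algorithm 1 traverses this subtree if it never changes a mark of K.

For the last claim, let M satisfy K. Turn each ∘→ into →, and direct the ∘–∘ edges along a topological order of M. Every arrowhead of the resulting graph is in M. As all unshielded colliders of M are in G, this graph is canonical. It keeps every tail of M. ∎

**Proof of Corollary 14.** A completion of G′ is a completion of G. Hence, Lemmas 1, 3 and 4 hold for completions, circles and members of G′. By (i) and (ii), the proof of Lemma A.8 applies to G′. By (iii), we find in linear time a root H ∈ [G′] whose bidirected edges are those of G′. Also, G′ contains the arrowheads at the inner nodes of all minimal collider paths. The proofs in Supplements C and D use only these facts about G, together with (i) in the proof of Theorem 12. ∎

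**Proof of Theorem 15.** Let 𝓔 be the class, and let Z be the set of nodes that carry no arrowhead in its essential ancestral graph. No member has an unshielded collider at a node of Z.

From the skeleton induced by Z, repeatedly delete a node whose remaining neighbors form a clique. Call the set Z₀ that is left the *core*. Order Z with the core first, followed by the deleted nodes in reverse order of deletion. The earlier neighbors of each node of Z ∖ Z₀ then form a clique.

*Step 1: No member has an arrowhead at a core node.* Suppose that an edge inside Z₀ has an arrowhead in some member. Following directed edges inside Z₀, we reach a node V that carries an arrowhead and has no child in Z₀. This node is on no undirected edge, so all its edges inside Z₀ are into V. Its neighbors in Z₀ thus form a clique, contrary to the definition of the core. So all edges inside Z₀ are undirected. Every core node is on such an edge, and hence carries no arrowhead.

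*Step 2: Removing the other undirected edges.* Call a member *reduced* if all its undirected edges are inside Z₀. For M ∈ 𝓔, let W(M) ⊆ Z be its set of nodes without arrowheads. Let M° be obtained by directing each undirected edge that is not inside Z₀ toward its later endpoint.

For a reduced member R, call W *admissible* if W(R) ⊆ W ⊆ Z, no node of W has a spouse in R, and all parents of each V ∈ W lie in W and precede V. Let R_W be obtained by making all edges inside W undirected.

We claim that M° and R_W belong to 𝓔. Both are ancestral by construction. Consider either the pair M, M° with W = W(M), or the pair R_W, R. The two graphs differ only on edges inside W. In both graphs, a node of W has no spouses and its parents are pairwise adjacent, so it is not an inner node of a minimal collider path. By Lemma A.7, the two graphs have the same minimal collider paths.

Nodes outside W have the same descendants in both graphs. Since a shortest inducing path is a minimal collider path, one graph has an inducing path if and only if the other does. The claim now follows from Theorem A.1.

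Furthermore, W(M) is admissible for M°, and (M°)_{W(M)} = M, (R_W)° = R and W(R_W) = W. So 𝓔 is in bijection with the pairs (R, W) of a reduced member and an admissible set.

For fixed R, the admissible sets form a tree rooted at W(R), in which the predecessor of W omits the last node of W ∖ W(R). A successor of W adds a node V ∈ Z ∖ W that follows all of W ∖ W(R), has no spouse, and has only parents that lie in W and precede V. One scan of R finds all such V. Traversing this tree as in Algorithm 1 lists the graphs R_W with delay O(n + m). It remains to list the reduced members.

*Step 3: Removing the core edges.* For a reduced member R, let R⁻ be obtained by deleting the edges inside Z₀. When core nodes carry no arrowheads, deleting or restoring these edges changes neither collider paths nor directed paths. Also, no inducing path can join two core nodes, since they have no proper ancestors. So both operations take MAGs to MAGs. The minimal collider paths of R⁻ are those of R, together with *extra* paths whose endpoints are joined by a core edge.

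Fix a reduced member R₀. We claim that R ↦ R⁻ is a bijection from the reduced members to the MAGs without undirected edges that are equivalent to R₀⁻ and have only tails at core nodes. By Theorem A.1, restoring the core edges to such a MAG gives a reduced member. It remains to show that R⁻ and R′⁻ are equivalent for any two reduced members R and R′. By Lemma A.7 and symmetry, it suffices to show that each extra path p of R⁻ is a collider path of R′⁻.

If p has three nodes, both of its edges point out of the core in every reduced member, and we are done. Otherwise, apply Lemma A.5 in R⁻ to an inner node Q of p. It gives a subpath q that is an unshielded triple centered at Q or that discriminates Q.

This subpath contains at most one core node. Indeed, the inner nodes of p are outside the core, a triple cannot contain both ends of p, and the last node of a discriminating path has a parent. The nodes of q therefore induce MAGs without undirected edges in R and R′, and these are equivalent by Theorem A.1. By Theorem A.1 for a triple, and by Theorem A.6 for a discriminating path, Q is a collider on p in R′ as well. This proves the claim.

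In polynomial time, we construct a member of 𝓔 (Zhang, 2008, Theorem 2), reduce it to R₀, and compute the essential ancestral graph of R₀⁻ (Zhang, 2008; Claassen and Bucur, 2022). Corollary 13, with K the tails at the core nodes, then lists the reduced members with delay O(n + m). For each of them, Step 2 produces at least one output, again with delay O(n + m). ∎

**Proof of Theorem 16.** Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). Reversing A → D in a DAG N gives an equivalent DAG if and only if the edge is *covered*, that is, Pa(D, N) = Pa(A, N) ∪ {A} (Chickering, 1995).

Compute a member H in linear time by maximum cardinality search on the undirected components of the essential graph (see Wienöbst et al., 2023). Define stages, Rev and σ as in Section 4. For a member M of stage d > 0, let ρ(M) be obtained by reversing d → A, where A is the first node of Rev(M) in σ_M.

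Fact (∗) from the proof of Theorem 6 still holds. So any other directed path from d to A would begin with a node of Rev(M) that precedes A. Hence, ρ(M) is acyclic. The edge d → A is not in H, so it belongs to no unshielded collider of M. All arrowheads at d in ρ(M) are in H, so any unshielded collider at d in ρ(M) is in H, and hence in M. Thus ρ(M) is a member, and ρ defines a spanning tree rooted at H.

As in Lemma 7, the successors of a member N of stage d arise by reversing a covered edge A → D with A < D, where either D > d, or D = d and A precedes all of Rev(N) in σ_N.

All covered edges can be found in O(n + m) time. For each D, only the last parent A of D in a topological order of N can give one. We check that |Pa(A, N)| = |Pa(D, N)| − 1, and if so, we compare the two sets in O(|Pa(D, N)|) time.

The traversal of Algorithm 1 therefore takes linear time per step and needs no records. As in the proof of Theorem 10, consecutive outputs are at most three steps apart. ∎
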